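# Minimax Regret with Sublinear Planning for Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic Markov Decision Process (MDP) with known transition and adversarial rewards, mirror descent attains the minimax regret $O(H\sqrt{T\ln(SA)})$ by solving a convex program in every episode. Algorithms that make one pass of dynamic programming per episode, such as Follow-the-Perturbed-Leader (FPL), have bounds that are larger by a power of $H$. We show that in the long run the minimax regret needs far less than one pass per episode. For $T\ge\tilde\Omega(H^2)$, our algorithm attains it with $\tilde O(H^{3/2}\sqrt T)$ passes and $\tilde O(H\sqrt T)$ policy switches *in total*, in expectation. Both counts depend on $S$ and $A$ only logarithmically. The remaining work is linear in the size of the rewards, which is necessary up to a logarithmic factor. Against an adaptive adversary, $\tilde O(HT^{3/4})$ passes suffice.

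## 1 Introduction

In the adversarial MDP problem (Even-Dar et al., 2009), an agent plays $T$ episodes of length $H$ in an MDP with $S$ states and $A$ actions, while the reward function changes arbitrarily between episodes. We study the basic version, in which the transition is known and each reward function is revealed after its episode. We measure planning cost in *sweeps*, that is, backward or forward passes of dynamic programming.

Existing guarantees force a choice between regret and computation. O-REPS (Zimin and Neu, 2013) is minimax optimal, but it solves $T$ convex programs. Wang and Dong (2020) used the multiplicative stability of perturbed value iteration to bound the regret of FPL, which needs one sweep per episode, by $O(H^2\sqrt{T\ln(SA)})$. As they point out, this leaves a gap in $H$. The best bound we know of for a dynamic programming method has order $H^{3/2}\sqrt T$ (Schlisselberg et al., 2026). The recent minimax algorithms for unknown transitions (Li and Tsuchiya, 2026; Zhang, 2026) also rely on convex programs.

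We give an algorithm, Follow-the-Surrogate-Leader (FSL), that has the minimax regret and plans much less often than FPL (Table 1). It runs soft value iteration on a *surrogate* of the cumulative reward. The surrogates are built to have three properties at once:

1. Their policies have the minimax regret.
2. Their occupancy measures change slowly in every coordinate.
3. Each can be computed without computing most of the earlier ones.

With these properties, the agent can skip almost all planning and compensate by occasionally playing an amplified update.

| Algorithm | Regret | Planning over all $T$ episodes |
|---|---|---|
| FPL (Wang and Dong, 2020) | $H^2\sqrt T$ | $T$ sweeps |
| Policy optimization (Schlisselberg et al., 2026) | $H^{3/2}\sqrt T$ | at least $T$ sweeps |
| O-REPS (Zimin and Neu, 2013) | $H\sqrt T$ | $T$ convex programs |
| **FSL, oblivious adversary** | $H\sqrt T$ | $H^{3/2}\sqrt T$ sweeps |
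| **FSL, adaptive adversary** | $H\sqrt T$ | $HT^{3/4}$ sweeps |

*Table 1: Known transition and full information, for $T\ge\tilde\Omega(H^2)$. Logarithmic factors are omitted.*

The use of stability to avoid updates goes back to Kalai and Vempala (2005) and Geulen et al. (2010). The lazy FPL of Kalai and Vempala replans at a rate proportional to $\|r_t\|_1$, which can be as large as $SAH$. The general lazy method of Sherman and Koren (2021) also pays a polynomial in the dimension. The projection-free methods of Hazan and Kale (2012) and Garber and Hazan (2016) pay a worse power of $T$ or a polynomial in the dimension.

We borrow several tools:

- The multiplicative weights are those of Prod (Cesa-Bianchi et al., 2007).
- Surrogate rewards for enforcing constraints appear in Cutkosky and Orabona (2018).
- The amplified update is a randomized telescoping sum (Rhee and Glynn, 2015), a device that Asi et al. (2021) used to save projections in stochastic optimization.
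- Our inner solver applies acceleration (Nesterov, 2004) on a box where the Hessian is stable, in the spirit of Cohen et al. (2017).

The main new ingredients are the surrogate sequence (Lemma 1) and a sharper stability bound for value iteration (Lemma 2).

## 2 Preliminaries

**Markov Decision Process.** The MDP has initial state $s_1$, $A\ge2$ actions and a known transition $p_h(s'|s,a)$, which may depend on the step $h$. Vectors are indexed by triples $i=(s,a,h)$. A policy $\pi$ is Markov and may be randomized. Its occupancy measure is $\mu^\pi(s,a,h)=\Pr_\pi[s_h=s,a_h=a]$, and its value under a reward vector $r$ is $V^\pi(r)=\langle\mu^\pi,r\rangle$. Every occupancy measure has total mass $H$ and satisfies the flow equations

$$\sum_a\nu(s,a,1)=\mathbb I[s=s_1],\qquad \sum_a\nu(s,a,h+1)=\sum_{s',a'}p_h(s|s',a')\,\nu(s',a',h).\tag{1}$$

**Adversarial MDP.** In episode $t$ the agent plays $\pi_t$ and then receives $r_t\in[0,1]^{SAH}$. We write

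$$\mathrm{OPT}=\max_\pi\sum_{t=1}^TV^\pi(r_t),\qquad \mathrm{Regret}(T)=\mathrm{OPT}-\sum_{t=1}^TV^{\pi_t}(r_t).$$

An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may base $r_t$ on everything that happened before episode $t$. A *switch* is an episode with $\pi_t\ne\pi_{t-1}$.

**Cost model.** Real arithmetic, $\exp$ and $\ln$ have unit cost. A sweep takes $O(m)$ time, where $m\in[SAH,S^2AH]$ is the number of nonzero transition probabilities over all steps.

**Soft value iteration.** Fix a temperature $\beta>0$. For $Y\in\mathbb R^{SAH}$, let $U_{H+1}=0$ and

$$Q_h(s,a)=Y(s,a,h)+\sum_{s'}p_h(s'|s,a)U_{h+1}(s'),\qquad U_h(s)=\beta\ln\sum_ae^{Q_h(s,a)/\beta}.$$

This is value iteration with a centered Gumbel perturbation averaged out at each step (Rust, 1987). Let $F(Y)=U_1(s_1)$. Let $\mu^Y$ be the occupancy measure of the policy $\pi^Y(a|s,h)=e^{(Q_h(s,a)-U_h(s))/\beta}$. Two sweeps compute $\mu^Y$. The function $F$ is convex, and $\nabla F(Y)=\mu^Y$ (Fact 1).

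**Notations.** Products, quotients, exponentials and inequalities of vectors are entrywise. We write $\bar r_t=r_t-\frac12$, and $\lfloor t\rfloor_k$ for the largest multiple of $k$ that is at most $t$. Throughout,

$$\delta=\frac1{SAH^2T^2},\qquad L=\ln\frac2\delta,$$

and $\tilde O,\tilde\Omega$ hide powers of $L$.

## 3 FSL for Oblivious Adversary

The algorithm has a learning rate $\eta$ and a block length $W\le T$. We require that $W$ is a power of two and that $\eta W\le1$. The temperature is $\beta=4HLW$. Define

$$w_t=\frac1{SA}\prod_{\tau<t}(1+\eta\bar r_\tau),\qquad G_t(Y)=F(Y)+\frac1\eta\sum_iw_t(i)e^{-\eta Y(i)}.$$

Minimizing $G_t$ over all $Y$ is dual to an entropy-regularized program like that of O-REPS. We instead minimize it over a small box.

Let $g(t)=\gcd(t,W)$, and call $t^-=t-g(t)$ the *parent* of $t$. Put $Y_0=0$. For $t\ge1$, the surrogate $Y_t$ is an approximate minimizer of $G_t$ over

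$$\mathcal B_t=\{Y:\ \|Y-Y_{t^-}\|_\infty\le g(t)/2\}.$$

Precisely, $Y_t\in\mathcal B_t$ is the output of Algorithm 2, which by Lemma 4 satisfies

$$\langle\nabla G_t(Y_t),\,Y_t-Z\rangle\le 2/T\qquad\text{for all }Z\in\mathcal B_t.\tag{2}$$

Write $\mu_t=\mu^{Y_t}$. Each $Y_t$ is a deterministic function of $r_1,\dots,r_{t-1}$, whether or not the agent ever computes it.

The agent replans with a random period $k\in\{1,2,4,\dots,W\}$, distributed as

$$\Pr[k=j]=j/W\quad\text{for } j\in\{1,2,4,\dots,W/2\},\qquad \Pr[k=W]=1/W.\tag{3}$$

Define $\nu_{t,W}=\mu_{\lfloor t\rfloor_W}$ and, for $k<W$,

$$\nu_{t,k}=\mu_{\lfloor t\rfloor_W}+\frac Wk\left(\mu_{\lfloor t\rfloor_k}-\mu_{\lfloor t\rfloor_{2k}}\right).\tag{4}$$

For a vector $\nu$, let $\pi[\nu]$ be the policy that picks $a$ at $(s,h)$ with probability proportional to $\max\{\nu(s,a,h),0\}$. If these numbers all vanish, it picks uniformly.

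> **Algorithm 1: Follow-the-Surrogate-Leader**
>
> Set $w_1=1/(SA)$ and $Y_0=0$, and compute $\mu_0$. For $t=1,\dots,T$:
> 1. If $t=1$ or $W$ divides $t$, draw a new period $k$ from (3).
> 2. If $k$ divides $t$, compute $Y_t$ and $\mu_t$ by Algorithm 2.
> 3. Play $\pi_t=\pi[\nu_{t,k}]$, receive $r_t$, and set $w_{t+1}=w_t(1+\eta\bar r_t)$.

> **Algorithm 2: Computing $Y_t$ from $w_t$ and $C=Y_{t^-}$**
>
> 1. Let $D=\mu^C+\delta$ and $q=w_te^{-\eta C}$.
> 2. Fix coordinate $i$ at its lowest value in $\mathcal B_t$ if $q(i)\le D(i)/e$, and at its highest value if $q(i)\ge eD(i)$. Let $\mathcal C$ be the resulting face of $\mathcal B_t$.
> 3. Let $\alpha=\sqrt{\eta W/30}$, and start with $x=z$ at the center of $\mathcal C$. Repeat $\lceil(2/\alpha)\ln(17HWT)\rceil$ times:
>    - $u\leftarrow(x+\alpha z)/(1+\alpha)$
>    - $z\leftarrow(1-\alpha)z+\alpha u-(5\alpha/\eta)\nabla G_t(u)/D$, clipped entrywise to $\mathcal C$
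>    - $x\leftarrow(1-\alpha)x+\alpha z$
> 4. Return $Y_t=x$ and $\mu_t=\mu^x$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $T\ge72H^2L^3/\varepsilon^2$. Let $\eta=\sqrt{8\ln(SA)/T}$, and let $W$ be the largest power of two that is at most $\varepsilon\sqrt{T\ln(SA)/2}\,/(6HL\ln A)$. Against an oblivious adversary, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le(1+\varepsilon)\,H\sqrt{\frac{T\ln(SA)}2}.$$

*In expectation it makes $\tilde O((H/\varepsilon)^{3/2}\sqrt T)$ sweeps and $\tilde O(H\sqrt T/\varepsilon)$ switches. All other work takes $O(SAH)$ time per episode.*

The proof uses four lemmas, which hold for all admissible $\eta$ and $W$. The first bounds the regret of an agent who computes and plays every $\mu_t$.

**Lemma 1.** *For every reward sequence,*

$$\mathrm{OPT}-\sum_{t=1}^T\langle\mu_t,r_t\rangle\le\frac{H\ln(SA)}\eta+\frac{\eta(1+\eta)HT}8+\beta H\ln A+2.$$

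The usual analysis of soft value iteration on the true rewards has an additional term of order $H^2T/\beta$, which leads to $H^{3/2}\sqrt T$. Lemma 1 has no such term. The reason is that the boxes are nested so that $\mathcal B_t$ contains $Y_{t-1}+\bar r_t$, although the agent knows neither $r_t$ nor, usually, $Y_{t-1}$. Applying (2) at this point shows that the decrease of $G_t$ pays for the mismatch between $\mu_t$ and the weights.

The second lemma is a counterpart of the stability lemma of Wang and Dong (2020). Their bound is of order $H^2$ divided by the noise scale, because it adds a worst-case change over the $H$ steps. For soft value iteration these changes form a martingale, which lets us replace $H^2$ by $HL$.

**Lemma 2.** *For all $Y,Y'$ and every coordinate $i$,*

$$\left|\ln\frac{\mu^Y(i)+\delta}{\mu^{Y'}(i)+\delta}\right|\le\frac{4HL}\beta\|Y-Y'\|_\infty=\frac{\|Y-Y'\|_\infty}W.$$

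It follows that the increment in (4) can be amplified by $W/k$ while keeping $\nu_{t,k}\ge-\delta$. So $\nu_{t,k}$ is essentially an occupancy measure. Its mean over $k$ telescopes to $\mu_t$, so skipping the planning costs almost nothing in expectation.

**Lemma 3.** *Fix $t$ and $r_1,\dots,r_t$, and draw $k$ from (3). Then $\mathbb E_k\big[V^{\pi[\nu_{t,k}]}(r_t)\big]\ge\langle\mu_t,r_t\rangle-T^{-2}$.*

Stability also makes each surrogate cheap to compute. On the face $\mathcal C$, the Hessian of $G_t$ has condition number at most $30/(\eta W)$ relative to $\mathrm{diag}(D)$.

**Lemma 4.** *Algorithm 2 uses $O(L/\sqrt{\eta W})$ sweeps, and its output satisfies (2).*

Combining Lemmas 1 and 3 gives

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{H\ln(SA)}\eta+\frac{\eta(1+\eta)HT}8+4H^2LW\ln A+3.\tag{5}$$

A period $k<W$ has probability $k/W$ and causes at most $W/k$ calls to Algorithm 2 in its block. So a block has $O(L)$ calls on average, and

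$$\mathbb E[\text{switches}]=O\!\left(\frac{LT}W\right),\qquad\mathbb E[\text{sweeps}]=O\!\left(\frac{L^2T}{\sqrt{\eta W^3}}\right).\tag{6}$$

Theorem 1 follows by substituting $\eta$ and $W$ (Appendix F).

The constant $1/\sqrt2$ cannot be improved in general. With $S=1$ and the same rewards at every step, the problem is the experts problem scaled by $H$, whose minimax regret is asymptotically $H\sqrt{T\ln(A)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 3.7).

For fixed $\varepsilon$, the total expected running time is

$$O(SAHT)+\tilde O\big(mH^{3/2}\sqrt T\big),$$

compared with $\Theta(mT)$ for FPL. The next proposition shows that regret $O(H\sqrt{T\ln(SA)})$ requires $\tilde\Omega(\sqrt T)$ switches and $\Omega(SAHT/\ln(SA))$ time. Hence FSL is optimal in both regret and running time, the latter up to a factor $\ln(SA)$, once the first term above dominates. The two arguments adapt known ones for limited switching (Geulen et al., 2010; Altschuler and Talwar, 2018) and limited advice (Seldin et al., 2014).

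**Proposition 1.** *Let $H\ge2$, and let every transition be uniform over the states.*

*(a) If an algorithm makes at most $N$ switches in expectation on every reward sequence, where $1\le N\le\sqrt{T/33}$, then its worst-case expected regret is at least $HT/(66N)$.*

*(b) If it reads at most $nSA(H-1)$ reward entries in expectation on every reward sequence, where $n\ge1$, then its worst-case expected regret is at least $(H-1)T/(64\sqrt n)$.*

Theorem 1 uses fewer sweeps than FPL once $T\ge\tilde\Omega(H^3)$. For shorter games we can retune the parameters to stay within the budget of FPL, up to logarithmic factors.

**Corollary 1.** *For every $T$, expected regret $\tilde O(H\sqrt T+H^{7/4}T^{1/4})$ is attainable against an oblivious adversary with $\tilde O(T)$ expected sweeps.*

This improves on $H^{3/2}\sqrt T$ whenever the latter is nontrivial, that is, for $T>H$. We do not know whether one sweep per episode can give the minimax rate when $T\ll H^3$. We also do not know whether the powers of $H$ in our sweep and switch counts are necessary.

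## 4 FSL for Adaptive Adversary

An adaptive adversary could infer the period $k$ and exploit it for the rest of the block. We therefore draw $k$ afresh in every episode and compute surrogates on demand. The policy now changes often, but it is usually assembled from stored vectors.

> **Algorithm 3: FSL with fresh periods**
>
> Initialize as in Algorithm 1. For $t=1,\dots,T$:
> 1. Store $w_t$, and draw $k_t$ from (3).
> 2. For $j=W,W/2,\dots,k_t$, let $u=\lfloor t\rfloor_j$. If $Y_u$ has not been computed, compute and store $Y_u$ and $\mu_u$ by Algorithm 2.
> 3. Play $\pi_t=\pi[\nu_{t,k_t}]$, receive $r_t$, and set $w_{t+1}=w_t(1+\eta\bar r_t)$.

After episode $t$, only the indices $\lfloor t\rfloor_j$ can be needed again. Both versions of FSL therefore use $O(SAHL)$ memory in addition to the transition.

Lemma 1 holds for every reward sequence, and Lemma 3 applies conditionally on the past. The only new step is to count the calls.

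**Lemma 5.** *Algorithm 3 calls Algorithm 2 at most $6T/\sqrt W$ times in expectation.*

**Theorem 2.** *Take $\varepsilon,T,\eta,W$ as in Theorem 1, and let $\gamma\in(0,1)$. Against an adaptive adversary, with probability at least $1-\gamma$, Algorithm 3 satisfies*

$$\mathrm{Regret}(T)\le(1+\varepsilon)H\sqrt{\frac{T\ln(SA)}2}+H\sqrt{\frac{T\ln(1/\gamma)}2}.$$

*In expectation it makes $\tilde O(HT^{3/4}/\varepsilon)$ sweeps. All other work takes $O(SAH)$ amortized time per episode.*

## A Some Basic Facts

Fix $Y,y\in\mathbb R^{SAH}$, and let $\partial_y$ denote the derivative with respect to $Y$ in the direction $y$. Draw a trajectory from $\pi^Y$ and put $\Sigma=\sum_hy(s_h,a_h,h)$. Reveal $a_1,s_2,a_2,\dots,s_H,a_H$ one at a time, and consider the Doob martingale of $\Sigma$. Let $M_h$ be the sum of its increments at the moments when $a_1,\dots,a_h$ are revealed.

**Fact 1.**

*(a) $F(0)=\beta H\ln A$, $\nabla F(Y)=\mu^Y$, and $F(Y)\ge\langle\mu^\pi,Y\rangle$ for every $\pi$.*

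*(b) $\partial_y\mu^Y(s,a,h)=\beta^{-1}\,\mathbb E\big[M_h\,\mathbb I[s_h=s,a_h=a]\big]$.*

*(c) $0\le y^\top\nabla^2F(Y)\,y\le\frac H\beta\sum_i\mu^Y(i)y(i)^2$.*

*Proof.* The value of $F(0)$ follows from the recursion. The lower bound on $F$ holds because the soft maximum is at least the maximum. Differentiating the recursion gives

$$\partial_yQ_h(s,a)=y(s,a,h)+\sum_{s'}p_h(s'|s,a)\,\partial_yU_{h+1}(s'),\qquad \partial_yU_h(s)=\sum_a\pi^Y(a|s,h)\,\partial_yQ_h(s,a).$$

So $\partial_yQ$ and $\partial_yU$ are the ordinary value functions of $\pi^Y$ for the reward $y$. In particular $\partial_yF=\langle\mu^Y,y\rangle$, which completes (a).

The martingale increment caused by $a_h$ is therefore

$$\partial_yQ_h(s_h,a_h)-\partial_yU_h(s_h)=\beta\,\partial_y\ln\pi^Y(a_h|s_h,h).$$

The transition does not depend on $Y$, so the log-probability of a feasible prefix $(s_1,a_1,\dots,s_h,a_h)$ has derivative $M_h/\beta$. This gives (b).

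It also gives $y^\top\nabla^2F\,y=\partial_y\mathbb E[\Sigma]=\beta^{-1}\mathbb E[M_H\Sigma]$. Martingale increments are orthogonal, so $\mathbb E[M_H\Sigma]=\mathbb E[M_H^2]\in[0,\mathbb E\Sigma^2]$. Finally, $\mathbb E\Sigma^2\le H\sum_i\mu^Y(i)y(i)^2$ by Cauchy–Schwarz. ∎

**Fact 2.** *If $k\le W$ is a power of two, then $\|Y_t-Y_{\lfloor t\rfloor_k}\|_\infty\le(t-\lfloor t\rfloor_k)/2$.*

*Proof.* Use induction on $t$. If $k$ divides $t$, there is nothing to prove. Otherwise $g(t)<k$, and $t^-$ is obtained by clearing the lowest nonzero binary digit of $t$. Hence $\lfloor t^-\rfloor_k=\lfloor t\rfloor_k$. The claim follows from $\|Y_t-Y_{t^-}\|_\infty\le(t-t^-)/2$ and the triangle inequality. ∎

**Fact 3.** *If $\nu$ satisfies (1) and $\nu\ge-\delta$, then $|\langle\nu,r\rangle-V^{\pi[\nu]}(r)|\le T^{-2}$ for every $r\in[0,1]^{SAH}$.*

*Proof.* Let $V^\pi_h,Q^\pi_h\in[0,H]$ be the ordinary value functions of $\pi=\pi[\nu]$ for $r$. By (1) and the Bellman equation,

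$$\langle\nu,r\rangle-V^\pi(r)=\sum_{s,a,h}\nu(s,a,h)\big(Q^\pi_h(s,a)-V^\pi_h(s)\big).$$

At each $(s,h)$, the positive entries of $\nu$ are proportional to $\pi(\cdot|s,h)$, so they contribute zero. The negative entries contribute at most $SAH\cdot\delta\cdot H=T^{-2}$ in absolute value. ∎

The last fact is the standard guarantee for an accelerated gradient method whose iterates stay feasible. For a positive vector $D$, write $\|y\|_D^2=\sum_iD(i)y(i)^2$.

**Fact 4.** *Let $\mathcal C$ be a box, and suppose that for all $x,u\in\mathcal C$,*

$$\tfrac\sigma2\|x-u\|_D^2\le f(x)-f(u)-\langle\nabla f(u),x-u\rangle\le\tfrac\Lambda2\|x-u\|_D^2,$$

*where $0<\sigma\le\Lambda$. Let $x^*$ minimize $f$ on $\mathcal C$, and let $\alpha=\sqrt{\sigma/\Lambda}$. Given $x,z\in\mathcal C$, define*

$$u=\frac{x+\alpha z}{1+\alpha},\quad v=(1-\alpha)z+\alpha u,\quad z'=\mathrm{clip}_{\mathcal C}\Big(v-\frac\alpha\sigma\cdot\frac{\nabla f(u)}D\Big),\quad x'=(1-\alpha)x+\alpha z'.$$

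*Then $\Phi(x,z)=f(x)-f(x^*)+\frac\sigma2\|z-x^*\|_D^2$ satisfies $\Phi(x',z')\le(1-\alpha)\Phi(x,z)$.*

*Proof.* Let $\ell(\cdot)=f(u)+\langle\nabla f(u),\cdot-u\rangle$. Since $(1-\alpha)x+\alpha v=u$, we have $x'-u=\alpha(z'-v)$. Hence

$$f(x')\le\ell(x')+\tfrac\sigma2\|z'-v\|_D^2\le(1-\alpha)f(x)+\alpha\ell(z')+\tfrac\sigma2\|z'-v\|_D^2.$$

The point $z'$ minimizes $\alpha\ell(\cdot)+\frac\sigma2\|\cdot-v\|_D^2$ on $\mathcal C$, so

$$\alpha\ell(z')+\tfrac\sigma2\|z'-v\|_D^2+\tfrac\sigma2\|z'-x^*\|_D^2\le\alpha\ell(x^*)+\tfrac\sigma2\|x^*-v\|_D^2.$$

By convexity, $\|x^*-v\|_D^2\le(1-\alpha)\|x^*-z\|_D^2+\alpha\|x^*-u\|_D^2$. Also $\ell(x^*)+\frac\sigma2\|x^*-u\|_D^2\le f(x^*)$. Combining these four inequalities proves the claim. ∎

## B Proof of Lemma 1

Since $t^-=\lfloor t-1\rfloor_{g(t)}$, Fact 2 gives $\|Y_{t-1}-Y_{t^-}\|_\infty\le(g(t)-1)/2$. As $\|\bar r_t\|_\infty\le\frac12$, it follows that

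$$Y_{t-1}+\bar r_t\in\mathcal B_t.$$

Let $q_t=w_te^{-\eta Y_t}$, so that $\nabla G_t(Y_t)=\mu_t-q_t$. By convexity of $G_t$, and then (2) at $Z=Y_{t-1}+\bar r_t$,

$$G_t(Y_t)-G_t(Y_{t-1})\le\langle\nabla G_t(Y_t),Y_t-Y_{t-1}\rangle\le\langle\mu_t-q_t,\bar r_t\rangle+\frac2T.$$

The weight update gives the identity $G_{t+1}(Y_t)-G_t(Y_t)=\langle q_t,\bar r_t\rangle$. Adding the two cancels $q_t$. Summing over $t$, and using $G_1(0)=\beta H\ln A+H/\eta$, we get

$$G_{T+1}(Y_T)\le\beta H\ln A+\frac H\eta+\sum_{t=1}^T\langle\mu_t,\bar r_t\rangle+2.\tag{7}$$

Now let $\mu^*$ be the occupancy measure of the best policy in hindsight. For every $c>0$ we have $c\ge\mu^*(i)c\ge\mu^*(i)(1+\ln c)$. Together with Fact 1(a), this gives, for every $Y$,

$$G_{T+1}(Y)\ge\langle\mu^*,Y\rangle+\frac1\eta\langle\mu^*,1+\ln w_{T+1}-\eta Y\rangle=\frac H\eta+\frac1\eta\langle\mu^*,\ln w_{T+1}\rangle.$$

For $|z|\le\eta/2\le\frac12$,

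$$\ln(1+z)\ge z-\frac{z^2}{2(1-|z|)}\ge z-\frac{\eta^2(1+\eta)}8.$$

Therefore

$$G_{T+1}(Y_T)\ge\frac{H-H\ln(SA)}\eta+\sum_{t=1}^T\langle\mu^*,\bar r_t\rangle-\frac{\eta(1+\eta)HT}8.\tag{8}$$

Both $\mu^*$ and $\mu_t$ have mass $H$, so $\langle\mu^*-\mu_t,\bar r_t\rangle=\langle\mu^*-\mu_t,r_t\rangle$. Comparing (7) and (8) proves the lemma. ∎

## C Proof of Lemma 2

Let $\|y\|_\infty\le\frac12$, and use the notation of Appendix A. We first show that

$$\mathbb E\,e^{\pm M_h/(2H)}\le2.\tag{9}$$

Let $X$ be the Doob martingale of $\Sigma/H$, which stays in $[-\frac12,\frac12]$. Let $M$ be the running sum of the increments that define the $M_h$. For $\lambda=\pm\frac12$, consider the process

$$\Psi=e^{\lambda M/H}\left(\tfrac12-X^2\right).$$

There are two kinds of steps.

- When a state is revealed, $M$ is unchanged, so $\Psi$ is a concave function of the new value of $X$.
- When an action is revealed, $M/H-X$ is unchanged, so $\Psi$ is a positive multiple of $e^{\lambda X}(\frac12-X^2)$. This function is also concave on $[-\frac12,\frac12]$, because its second derivative is
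$$e^{\lambda X}\left(\lambda^2(\tfrac12-X^2)-4\lambda X-2\right)\le e^{\lambda X}\left(\tfrac18+1-2\right)<0.$$

By Jensen's inequality, $\Psi$ is a supermartingale. It starts at a value of at most $\frac12$ and always satisfies $\Psi\ge e^{\lambda M/H}/4$. This proves (9).

Fix $i=(s,a,h)$, and let $E$ be the event $\{s_h=s,a_h=a\}$, whose probability is $\mu=\mu^Y(i)$. If $\mu=0$, then $\partial_y\mu=0$ by Fact 1(b). Otherwise, Jensen's inequality and (9) give

$$\exp\Big(\pm\frac{\mathbb E[M_h\mid E]}{2H}\Big)\le\mathbb E\big[e^{\pm M_h/(2H)}\mid E\big]\le\frac2\mu.$$

By Fact 1(b),

$$|\partial_y\mu|\le\frac{2H}\beta\,\mu\ln\frac2\mu\le\frac{2HL}\beta(\mu+\delta).$$

The last step is immediate for $\mu\ge\delta$. For $\mu<\delta$ it holds because $x\ln(2/x)$ is increasing on $(0,2/e]$ and $\delta\le\frac12$.

Thus $|\partial_y\ln(\mu^Y(i)+\delta)|\le2HL/\beta$ whenever $\|y\|_\infty\le\frac12$. Integrating along the segment from $Y'$ to $Y$ proves the lemma. ∎

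## D Proof of Lemma 3

Each $\nu_{t,k}$ is an affine combination of occupancy measures, so it satisfies (1).

We next check that $\nu_{t,k}\ge-\delta$. This is clear for $k=W$. For $k<W$, put $b=\lfloor t\rfloor_W$, $u=\lfloor t\rfloor_k$ and $v=\lfloor t\rfloor_{2k}$. By Fact 2, both $Y_u$ and $Y_v$ are within $W/2$ of $Y_b$, and $\|Y_u-Y_v\|_\infty\le k/2$. Lemma 2 then gives

$$\max\{\mu_u,\mu_v\}+\delta\le e^{1/2}(\mu_b+\delta),\qquad\left|\ln\frac{\mu_u+\delta}{\mu_v+\delta}\right|\le\frac k{2W}.$$

For positive numbers, $|c-c'|\le\max\{c,c'\}\,|\ln(c/c')|$. Hence

$$\frac Wk|\mu_u-\mu_v|\le\frac{e^{1/2}}2(\mu_b+\delta)\le\mu_b+\delta,$$

and so $\nu_{t,k}\ge-\delta$.

Finally, by (3) and (4),

$$\mathbb E_k[\nu_{t,k}]=\mu_{\lfloor t\rfloor_W}+\sum_{j\in\{1,2,4,\dots,W/2\}}\big(\mu_{\lfloor t\rfloor_j}-\mu_{\lfloor t\rfloor_{2j}}\big)=\mu_t.$$

The lemma follows from Fact 3. ∎

## E Proof of Lemma 4

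Write $G=G_t$ and $q^Y=w_te^{-\eta Y}$, so that $\nabla G(Y)=\mu^Y-q^Y$. Every $Y\in\mathcal B_t$ is within $W/2$ of the center $C$. By Lemma 2 and $\eta W\le1$,

$$e^{-1/2}D\le\mu^Y+\delta\le e^{1/2}D,\qquad e^{-1/2}q\le q^Y\le e^{1/2}q.\tag{10}$$

**Fixed coordinates.** If $q(i)\le D(i)/e$, then (10) gives $\partial_iG\ge-\delta$ throughout $\mathcal B_t$, and the coordinate is fixed at its lowest value. If $q(i)\ge eD(i)$, then $\partial_iG\le0$ throughout $\mathcal B_t$, and the coordinate is fixed at its highest value. So for $x\in\mathcal C$ and $Z\in\mathcal B_t$, the fixed coordinates contribute at most $SAH\cdot\delta W\le1/T$ to $\langle\nabla G(x),x-Z\rangle$.

**Free coordinates.** On the remaining coordinates, (10) gives $D/5\le q^Y\le5D$ and $\mu^Y\le2D$. By Fact 1(c), every $y$ supported on them satisfies

$$\frac\eta5\|y\|_D^2\le y^\top\nabla^2G(Y)\,y\le\Big(5\eta+\frac{2H}\beta\Big)\|y\|_D^2\le\frac6W\|y\|_D^2.$$

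So step 3 of Algorithm 2 is the iteration of Fact 4 with $\sigma=\eta/5$ and $\Lambda=6/W$.

We have $\sum_iD(i)\le2H$, and $|\partial_iG|\le5D(i)$ on the free coordinates. Hence any $x,Z\in\mathcal C$ satisfy

$$\|x-Z\|_D^2\le2HW^2,\qquad |G(x)-G(Z)|\le10HW.$$

The initial value of $\Phi$ is therefore at most $11HW$. After $n$ iterations,

$$G(x)-\min_{\mathcal C}G\le11HW\theta^2,\qquad\text{where }\theta=e^{-\alpha n/2}\le1.$$

For $Z\in\mathcal C$, the upper bound on the Hessian gives

$$\min_{\mathcal C}G\le G(x+\theta(Z-x))\le G(x)-\theta\langle\nabla G(x),x-Z\rangle+6HW\theta^2.$$

Thus $\langle\nabla G(x),x-Z\rangle\le17HW\theta$, which is at most $1/T$ for our choice of $n$. Any point of $\mathcal B_t$ agrees with some point of $\mathcal C$ on the free coordinates, so this bounds their contribution. Adding the two contributions proves (2).

There are $n=O(L/\sqrt{\eta W})$ iterations. Each takes two sweeps and $O(SAH)\le O(m)$ further operations, which we charge to those sweeps. ∎

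## F Proof of Theorem 1 and Corollary 1

**The algorithm is well defined.** Call $\{b,\dots,b+W-1\}$ a block when $W$ divides $b$. All surrogates whose index is a multiple of $W$ are computed. Within a block with period $k$, so are all those whose index is a multiple of $k$. If $k$ divides $t$, then $t^-$ is either a multiple of $W$ or a multiple of $k$ in the same block. Hence $Y_{t^-}$ and the vectors in (4) are available when needed.

**Proof of (5) and (6).** The adversary is oblivious, so the period is independent of the rewards. Lemmas 1 and 3, with $\beta=4HLW$, give (5).

There are at most $2T/W$ blocks. The expected number of calls to Algorithm 2 in one block is at most

$$\frac1W+\sum_{j\in\{1,2,4,\dots,W/2\}}\frac jW\cdot\frac Wj\le1+\log_2W.$$

The policy changes only in episodes that contain a call. Together with Lemma 4, this gives (6).

**Theorem 1.** Let $W_0=\varepsilon\sqrt{T\ln(SA)/2}\,/(6HL\ln A)$. The assumption on $T$ gives $W_0\ge1$. Moreover

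$$\eta W_0=\frac{\varepsilon\ln(SA)}{3HL\ln A}\le1.$$

So the parameters are admissible, and $W_0/2<W\le W_0$. Substituting $\eta$, the right side of (5) becomes

$$H\sqrt{\frac{T\ln(SA)}2}+H\ln(SA)+4H^2LW\ln A+3.$$

Since $H\ln(SA)+3\le HL\le2H^2LW\ln A$, the last three terms total at most

$$6H^2LW_0\ln A=\varepsilon H\sqrt{T\ln(SA)/2}.$$

The counts follow from (6), because $\eta\ge T^{-1/2}$ and $W=\tilde\Omega(\varepsilon\sqrt T/H)$.

**Corollary 1.** If $T\le H$, any fixed policy has regret at most $HT\le H^{7/4}T^{1/4}$. Otherwise take $\eta=\max\{T^{-1/2},(H/T)^{3/4}\}$, and let $W$ be the largest power of two that is at most $\eta^{-1/3}$. These parameters are admissible. Since $\eta W^3\ge\frac18$, (6) gives $\tilde O(T)$ sweeps. The regret bound follows from (5) and

$$H/\eta\le H\sqrt T,\qquad \eta HT\le H\sqrt T+H^{7/4}T^{1/4},\qquad H^2W\le H^{7/4}T^{1/4}.\qquad∎$$

## G Proof of Lemma 5 and Theorem 2

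Algorithm 3 computes every surrogate whose index is a multiple of $W$. If $u=\lfloor t\rfloor_j$ is not such a multiple, its parent is $\lfloor t\rfloor_{2g(u)}$, which step 2 handles earlier. So the algorithm is well defined.

**Lemma 5.** Fix $u\in\{1,\dots,T\}$ with $g(u)=k<W$. Suppose that $Y_u$ is computed in episode $t$. Then $u=\lfloor t\rfloor_j$ for some $j\ge k_t$. Since $j$ divides $u$, we have $j\le k$. Hence $u\le t<u+k$ and $k_t\le k$.

By (3), $\Pr[k_t\le k]\le2k/W$. A union bound over these $k$ episodes shows that $Y_u$ is computed with probability at most $\min\{1,2k^2/W\}$. This bound holds trivially when $k=W$ as well.

At most $T/k$ indices have $g(u)=k$. Summing over powers of two, the expected number of calls is at most

$$\sum_{k\le\sqrt W}\frac{2Tk}W+\sum_{k>\sqrt W}\frac Tk\le\frac{6T}{\sqrt W}.$$

**Theorem 2.** Condition on the first $t-1$ episodes and on $r_t$. The period $k_t$ still has law (3). By Lemma 3, the variable $V^{\pi_t}(r_t)\in[0,H]$ has conditional mean at least $\langle\mu_t,r_t\rangle-T^{-2}$. The Azuma–Hoeffding inequality gives, with probability at least $1-\gamma$,

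$$\sum_{t=1}^TV^{\pi_t}(r_t)\ge\sum_{t=1}^T\langle\mu_t,r_t\rangle-1-H\sqrt{\frac{T\ln(1/\gamma)}2}.$$

Lemma 1 holds for the realized rewards. So on this event the regret exceeds the right side of (5), which was evaluated in Appendix F, by at most $H\sqrt{T\ln(1/\gamma)/2}$.

By Lemmas 4 and 5, the expected number of sweeps is $O(LT/(W\sqrt\eta))=\tilde O(HT^{3/4}/\varepsilon)$. ∎

## H Proof of Proposition 1

**(a)** Let $K=\lceil32N^2\rceil$, so that $K\le33N^2\le T$. Let $B=\lfloor T/K\rfloor\ge T/(2K)$. Use $K$ batches of $B$ episodes, followed by zero rewards. In each batch a fair coin selects one of two reward functions, $\mathbb I[a=1]$ or $\mathbb I[a\ne1]$.

The first policy of a batch is independent of that batch's coin. If kept throughout the batch, it would earn $HB/2$ in expectation. A batch that contains a switch can gain at most $HB$ more. So the algorithm earns at most $HB(K/2+N)$ in expectation.

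By Khintchine's inequality, a sum of $K$ independent signs has expected absolute value at least $\sqrt{K/2}$. Hence

$$\mathbb E[\mathrm{OPT}]\ge HB\big(K/2+\sqrt{K/8}\big)\ge HB(K/2+2N).$$

The expected regret is at least $HBN\ge HT/(66N)$.

**(b)** Let $\Delta=1/(8\sqrt n)$. Independently for each $(s,h)$ with $h\ge2$, mark no action with probability $\frac12$, and otherwise mark a uniformly random action. Given the marks, all reward entries are independent Bernoulli variables. Their mean is $\frac12+\Delta$ at marked triples and $\frac12$ elsewhere.

Let $\bar\pi=\frac1T\sum_t\pi_t$, and let $N_i$ be the number of episodes whose reward entry $i$ is read. For a fixed $(s,h)$, let $\mathbb E_a$ denote expectation given that $a$ is marked there, and $\mathbb E_0$ expectation given that nothing is marked there. Put

$$z_{s,h}=\frac1A\sum_a\mathbb E_a[\bar\pi(a|s,h)].$$

The state at each step $h\ge2$ is uniform under every policy. Comparing with a policy that takes the marked actions gives

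$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\Delta T}{2S}\sum_{s}\sum_{h\ge2}(1-z_{s,h}).$$

By the chain rule, the KL divergence from the algorithm's observations under $\mathbb E_0$ to those under $\mathbb E_a$ is at most

$$-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0[N_{(s,a,h)}]\le4\Delta^2\,\mathbb E_0[N_{(s,a,h)}]\le8\Delta^2\,\mathbb E[N_{(s,a,h)}].$$

Pinsker's inequality then gives

$$z_{s,h}\le\frac1A+\frac{2\Delta}A\sum_a\sqrt{\mathbb E[N_{(s,a,h)}]}.$$

By Jensen's inequality and the reading budget, the average of $z_{s,h}$ over $(s,h)$ is at most $\frac12+2\Delta\sqrt n=\frac34$. The expected regret is therefore at least $\Delta T(H-1)/8=(H-1)T/(64\sqrt n)$. ∎
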